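# A Short Proof of Uniform Inference for Bounds on Conditional Distributions of Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main result of Lee (2021): the uniform estimation error of kernel-estimated Makarov bounds has a limiting distribution, and a multiplier bootstrap estimates it consistently. Two observations carry the proof. After symmetrization and sorting, the kernel process and its bootstrap version are both random walks, so Doob's inequality controls them. The rescaled error of a bound and its bootstrap counterpart are both trapped between members of one monotone family of functions, so their norms have the same limit. No entropy bound, chaining argument, multiplier central limit theorem or delta method is used. Unconfounded and endogenous treatments are covered together, and the bootstrap weights need only a finite variance.

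## 1 Introduction

This paper revisits inference on the distribution of treatment effects at a given value of the covariates. That distribution is only partially identified, and the bounds of Makarov (1982) are a supremum and an infimum of differences between two distribution functions. Fan and Park (2010) obtain pointwise limit theory for the unconditional bounds when the optimizers are unique. Lee (2021) estimates the conditional bounds by kernel methods and dispenses with uniqueness. The main result there gives the limiting distribution of the Kolmogorov–Smirnov (KS) distance between each estimated bound and its target, together with a valid bootstrap. It consists of Theorems 4.1–4.3 for an unconfounded treatment and Theorems 4.4–4.5 for an endogenous one.

Lee's proof has two layers. The first treats the kernel estimators. It uses covering numbers of Vapnik–Červonenkis classes to verify the functional central limit theorem of Pollard (1990), repeats the verification for a bootstrap remainder, and invokes a multiplier central limit theorem and a Donsker theorem that is uniform in the underlying law. The second layer passes to the bounds. It uses the directional delta method of Fang and Santos (2019) and the differentiability and bootstrap theorems of Firpo, Galvao and Parker (2021), whose analysis goes through the derivative of a general maximin map.

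We replace each layer with one short argument. For the first, Lemma B.1 bounds the oscillation of a weighted empirical distribution function by its sums of squared weights. The weights may be random, so a single application covers the sample and the bootstrap. For the second, we write the KS derivative as the limit of the norms of a monotone family of functions. Lemma A.1 then obtains both the derivative and the consistency of its estimator by squeezing. The outside inputs are the Lindeberg–Feller theorem, Doob's inequality, and the basic characterizations of weak convergence.

The ingredients have antecedents in several literatures. Reducing a symmetrized weighted empirical process to partial sums is a classical device; see Marcus and Zinn (1984). Limit theory for conditional empirical processes goes back to Stute (1986) and Horváth and Yandell (1988), and Lemyre and Quessy (2017) study multiplier versions. Marckert (2008) gives a different elementary proof of Donsker's theorem for an unweighted sample. Our passage from finite-dimensional to functional bootstrap convergence is the usual three-term approximation (van der Vaart and Wellner, 1996, Section 2.9).

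The formula for the KS derivative is due to Firpo, Galvao and Parker (2021), and the idea of resampling through an estimated derivative to Fang and Santos (2019). For a single supremum, estimates like those in Lemma A.1(i) appear in Cárcamo, Cuevas and Rodríguez (2020, Theorem 2.1), following Römisch (2004). Shapiro (1990) notes that fixed directions suffice for Lipschitz maps. Nesting estimated near-optimal sets between population ones is familiar from Linton, Song and Whang (2010) and Chernozhukov, Lee and Rosen (2013). Imai and Okamoto (2026) construct uniform bands when the estimated bounds are asymptotically linear, a property that can fail here when optimizers are not unique. Our contribution is a short and complete route to Lee's theorem.

Section 2 recalls the bounds, and Section 3 defines the estimators. Section 4 states the theorems and matches them to Lee's, and Section 5 concludes. The appendices contain the proofs. Two points in the original statements need repair. A condition on the propensity score is missing in the endogenous case (Section 4.2), and the printed derivative formulas contain slips (Appendix A).

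**Notation.** We write $l^\infty(T)$ for the bounded functions on $T$, $\|\cdot\|$ for the supremum norm, and $\Rightarrow$ for weak convergence. For random elements of a normed space, let
$$\rho(V,V')=\sup_{\ell}\,\big|\mathbb E\,\ell(V)-\mathbb E\,\ell(V')\big|,$$
where $\ell$ ranges over the 1-Lipschitz functions bounded by one. The symbols $\mathbb E_B$ and $\rho_B$ mean that the data are held fixed. As usual, $V_n^*\Rightarrow V$ *conditional on the data* means that $\rho_B(V_n^*,V)\to0$ in probability. Expectations and probabilities are outer ones where necessary. The constant $C$ may change from line to line.

## 2 Model and Identification

Let $D\in\{0,1\}$ be the treatment, $Y_1$ and $Y_0$ the potential outcomes, and $X\in\mathbb R^{d_x}$ the covariates. We observe $(Y,D,X)$ with $Y=DY_1+(1-D)Y_0$. A point $x$ is fixed throughout, and the target is
$$F_{\Delta|X}(\delta|x)=\Pr(Y_1-Y_0\le\delta\mid X=x).$$

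The bounds depend on the outcome distributions of the treated, the untreated and the whole population. To handle these together, let $J=\{1,0,Y\}$ and put $D^1=D$, $D^0=1-D$ and $D^Y=1$. For $j\in J$, define
$$p_j(z)=\mathbb E[D^j\mid X=z],\qquad F_j(y|z)=\Pr(Y\le y\mid D^j=1,X=z),\qquad F_j(y)=F_j(y|x).$$
Thus $p_1$ is the propensity score. We regard $F=(F_j)_{j\in J}$ as an element of $l^\infty(T)$, where $T=J\times\mathbb R$. Lee considers two models.

**Assumption 2.1 (unconfoundedness).** $(Y_1,Y_0)$ is independent of $D$ given $X$.

**Assumption 2.2 (endogenous treatment).** The functions $F_{d|d'}(y)=\Pr(Y_d\le y\mid D=d',X=x)$ satisfy $F_{d|1}\le F_{d|0}$ and $F_{1|d}\le F_{0|d}$ for $d\in\{0,1\}$.

Let $\mathcal Y$ and $\mathcal D$ be arbitrary nonempty subsets of $\mathbb R$. Define linear maps $\Pi_L,\Pi_U:l^\infty(T)\to l^\infty(\mathcal Y\times\mathcal D)$ by
$$\Pi_LH(y,\delta)=H_1(y)-H_0(y-\delta),$$
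$$\Pi_UH(y,\delta)=\begin{cases}H_1(y)-H_0(y-\delta)&\text{under Assumption 2.1},\\ H_Y(y)-H_Y(y-\delta)&\text{under Assumption 2.2},\end{cases}$$
and set
$$L(H)(\delta)=\sup_{y\in\mathcal Y}\Pi_LH(y,\delta),\qquad U(H)(\delta)=1+\inf_{y\in\mathcal Y}\Pi_UH(y,\delta).$$

**Proposition 2.1** (Fan and Park, 2010; Lee, 2021). *Suppose that $0<p_1(x)<1$. In either model, $L(F)(\delta)\le F_{\Delta|X}(\delta|x)\le U(F)(\delta)$ for all $\delta\in\mathcal D$.*

When $\mathcal Y=\mathbb R$, letting $y\to\infty$ shows that $L(F)\ge0$ and $U(F)\le1$, so the usual truncation is automatic.

## 3 Estimation of Bounds and the Bootstrap

Given a kernel $K$ and a bandwidth $h_n$, put $K_i=K((X_i-x)/h_n)$ and $r_n=(nh_n^{d_x})^{1/2}$. The estimator of $F$ and its normalized error are
$$\hat F_j(y)=\frac{\sum_iD_i^jK_i\mathbf 1(Y_i\le y)}{\sum_iD_i^jK_i},\qquad Z_n=r_n(\hat F-F).$$
Given bootstrap weights $B_1,\dots,B_n$, the multiplier process is
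$$Z_n^*(j,y)=r_n\frac{\sum_iB_iD_i^jK_i\{\mathbf 1(Y_i\le y)-\hat F_j(y)\}}{\sum_iD_i^jK_i}.$$
We set $0/0=0$.

The estimated bounds are $L(\hat F)$ and $U(\hat F)$. As in Lee (2021), the KS functionals are centered at the true bounds:
$$\phi_L(H)=\|L(H)-L(F)\|,\qquad \phi_U(H)=\|U(H)-U(F)\|.$$

For $f,g\in l^\infty(\mathcal Y\times\mathcal D)$ and $\epsilon>0$, define the nonempty set of near-maximizers of $f$ and the supremum of $g$ over that set:
$$\Lambda_f(\delta,\epsilon)=\Big\{y\in\mathcal Y:f(y,\delta)\ge\sup_{y'\in\mathcal Y}f(y',\delta)-\epsilon\Big\},\qquad M_\epsilon(f;g)(\delta)=\sup_{y\in\Lambda_f(\delta,\epsilon)}g(y,\delta).$$
The directional derivatives at $F$, and their estimators based on a tuning sequence $a_n$, are
$$\begin{aligned}
\phi_L'(H)&=\lim_{\epsilon\downarrow0}\|M_\epsilon(\Pi_LF;\Pi_LH)\|,&\qquad \hat\phi_L'(H)&=\|M_{a_n}(\Pi_L\hat F;\Pi_LH)\|,\\
\phi_U'(H)&=\lim_{\epsilon\downarrow0}\|M_\epsilon(-\Pi_UF;-\Pi_UH)\|,&\qquad \hat\phi_U'(H)&=\|M_{a_n}(-\Pi_U\hat F;-\Pi_UH)\|.
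\end{aligned}\tag{1}$$
Appendix A shows that these limits exist. The bootstrap statistics are $\hat\phi_L'(Z_n^*)$ and $\hat\phi_U'(Z_n^*)$.

## 4 Asymptotic Theory

**Assumption 4.1.** The observations $(Y_i,D_i,X_i)$, $i\le n$, are i.i.d.

**Assumption 4.2.** (i) $X$ has a density $f_X$ near $x$, with $f_X(x)>0$, and $0<p_1(x)<1$. As $v\to0$, both $f_X(x+v)-f_X(x)$ and $p_1(x+v)-p_1(x)$ are $O(|v|)$.

(ii) For each $j\in J$ there is a bounded function $b_j:\mathbb R\to\mathbb R^{d_x}$ such that
$$\sup_y|F_j(y|x+v)-F_j(y)-b_j(y)\cdot v|=O(|v|^2).$$

**Assumption 4.3.** $K$ is bounded, nonnegative and compactly supported, with $\int K(u)\,du=1$ and $\int uK(u)\,du=0$. Moreover, $h_n\to0$, $r_n\to\infty$ and $r_nh_n^2\to0$.

**Assumption 4.4.** The $B_i$ are i.i.d. and independent of the data, with mean zero and variance one.

**Assumption 4.5.** $a_n>0$, $a_n\to0$ and $r_na_n\to\infty$.

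Write $W=(Y,D)$ and $c=\int K^2(u)\,du/f_X(x)$. For $(j,y),s,t\in T$, define
$$\psi_{(j,y)}(W)=\frac{D^j\{\mathbf 1(Y\le y)-F_j(y)\}}{p_j(x)},\qquad \Sigma(s,t)=c\,\mathbb E[\psi_s(W)\psi_t(W)\mid X=x].$$

**Theorem 4.1.** *Under Assumptions 4.1–4.3, $Z_n\Rightarrow\mathbb G$ in $l^\infty(T)$, where $\mathbb G$ is a tight centered Gaussian process with covariance $\Sigma$. If Assumption 4.4 also holds, then $Z_n^*\Rightarrow\mathbb G$ conditional on the data.*

The next two theorems hold for either definition of $\Pi_U$.

**Theorem 4.2.** *Under Assumptions 4.1–4.3, for $\phi\in\{\phi_L,\phi_U\}$,*
$$r_n\{\phi(\hat F)-\phi(F)\}\Rightarrow\phi'(\mathbb G).$$

**Theorem 4.3.** *Under Assumptions 4.1–4.5, for $\phi\in\{\phi_L,\phi_U\}$,*
$$\hat\phi'(Z_n^*)\Rightarrow\phi'(\mathbb G)\quad\text{conditional on the data}.$$

The optimizers in the bounds need not exist or be unique. Unlike Lee, we also allow the outcome to have atoms, and we do not require $\int_0^\infty\Pr(|B_1|>u)^{1/2}du<\infty$.

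### 4.1 Inference under Unconfoundedness

Under Assumption 2.1, $F_1$ and $F_0$ are the conditional distribution functions of the potential outcomes. Lee takes $x$ in the interior of the support and assumes overlap and a positive density. Lee also assumes that $f_X$, $p_1$, $F_1(y|\cdot)$ and $F_0(y|\cdot)$ have two uniformly bounded continuous derivatives. The same is then true of $F_Y=p_1F_1+p_0F_0$, and Taylor's theorem gives Assumption 4.2. Lee's conditions on the sample, kernel, bandwidth, weights and $a_n$ directly imply our other assumptions.

For each $j$,
$$\Sigma\big((j,y),(j,y')\big)=\frac{\int K^2(u)\,du}{p_j(x)f_X(x)}\{F_j(y\wedge y')-F_j(y)F_j(y')\},$$
which is Lee's covariance kernel. Selecting the coordinates $(1,1,0,0)$ in Theorem 4.1 therefore gives Lee's Theorem 4.1. Our Theorems 4.2 and 4.3 give Lee's theorems with the same numbers.

### 4.2 Inference with an Endogenous Treatment

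Here Lee assumes smoothness of $F_1$, $F_0$ and $F_Y$ directly, which gives Assumption 4.2(ii). Selecting the coordinates $(1,Y,Y,0)$ in Theorem 4.1 and using the second definition of $\Pi_U$ in Theorems 4.2 and 4.3 yields Lee's Theorems 4.4 and 4.5.

Those two theorems list no hypothesis on the propensity score, whereas we retain Assumption 4.2(i). The condition $0<p_1(x)<1$ is implicit in Lee's statement, since the covariance kernels are otherwise undefined. If $F_1(y)\ne F_0(y)$ for some $y$, the $O(|v|)$ condition follows from Lee's hypotheses, because near $x$
$$p_1(z)=\frac{F_Y(y|z)-F_0(y|z)}{F_1(y|z)-F_0(y|z)}.$$

In the remaining case the condition cannot simply be dropped. Let $X$ have a smooth positive density on $[-1,1]$, and take $x=0$ and $p_1(z)=\frac12+\frac14z^{1/3}$, with the real cube root. Let $Y_1=Y_0=X+V$, where $V$ is standard normal and independent of $(X,D)$. Assumption 2.2 holds with equalities, and $F_j(y|z)=\Phi(y-z)$ is smooth for every $j$. By (B.1) below, the numerator of $Z_n(1,0)$ in (B.3) has bounded variance and a mean of exact order $r_nh_n^{4/3}$, while the denominator tends to one in probability. For the admissible bandwidth $h_n=n^{-1/4}$, this mean is of order $n^{1/24}$, so $Z_n$ does not converge.

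## 5 Conclusion

Uniform inference for the conditional Makarov bounds rests on two orderings. Ordering the outcomes turns the stochastic part of the problem into a maximal inequality for a random walk. Ordering the near-maximizer sets by inclusion turns the nonsmooth part into a monotone limit. We have not treated the semiparametric and $L_p$ extensions in the appendices of Lee (2021).

## Appendix A. Hadamard Directional Derivatives

The following lemma is deterministic. In it, $r_n\to\infty$ and $a_n\to0$ are arbitrary positive sequences.

**Lemma A.1.** *Fix $f\in l^\infty(\mathcal Y\times\mathcal D)$. For every bounded $g$, the limit $\lambda(g)=\lim_{\epsilon\downarrow0}\|M_\epsilon(f;g)\|$ exists, and:*

*(i) $\lambda_n(g):=r_n\big\|\sup_y(f+g/r_n)-\sup_yf\big\|\to\lambda(g)$;*

*(ii) $\|M_{a_n}(f_n;g)\|\to\lambda(g)$ whenever $\|f_n-f\|\le a_n/4$.*

*All these functions of $g$ are 1-Lipschitz.*

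*Proof.* Write $M_\epsilon=M_\epsilon(f;g)$. The numbers $\sup_\delta M_\epsilon(\delta)$ and $\inf_\delta M_\epsilon(\delta)$ are bounded and monotone in $\epsilon$, so they have limits $\alpha$ and $\beta$ as $\epsilon\downarrow0$. Since $\|m\|=\max\{\sup m,-\inf m\}$ for any bounded $m$, the limit $\lambda(g)$ exists and equals $\max\{\alpha,-\beta\}$.

Now suppose that functions $m_n$ satisfy, uniformly on $\mathcal D$,
$$M_{\epsilon_n}-o(1)\le m_n\le M_{\eta_n}\quad\text{for some positive }\epsilon_n,\eta_n\to0.\tag{A.1}$$
Then $\sup m_n\to\alpha$ and $\inf m_n\to\beta$, so $\|m_n\|\to\lambda(g)$. It remains to check (A.1) in each case. Let $\Gamma(y,\delta)=\sup_{y'}f(y',\delta)-f(y,\delta)\ge0$.

(i) We have $\lambda_n(g)=\|m_n\|$ with $m_n=\sup_y(g-r_n\Gamma)$. Once $r_n^{1/2}\ge2\|g\|$,
$$M_{r_n^{-2}}-r_n^{-1}\le m_n\le M_{r_n^{-1/2}}.$$
For the left inequality, restrict the supremum to points with $\Gamma\le r_n^{-2}$. For the right one, points with $\Gamma\le r_n^{-1/2}$ contribute at most $M_{r_n^{-1/2}}$. All other points contribute at most $\|g\|-r_n^{1/2}\le-\|g\|\le M_{r_n^{-1/2}}$.

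(ii) Replacing $f$ by $f_n$ changes $\Gamma$ by at most $a_n/2$. Hence
$$\Lambda_f(\delta,a_n/2)\subseteq\Lambda_{f_n}(\delta,a_n)\subseteq\Lambda_f(\delta,2a_n),$$
and so $M_{a_n/2}\le M_{a_n}(f_n;g)\le M_{2a_n}$.

The last assertion holds because suprema, norms and pointwise limits preserve the 1-Lipschitz property. ∎

Part (i) and the Lipschitz property show that $\phi_L'$ and $\phi_U'$ in (1) are the Hadamard directional derivatives of $\phi_L$ and $\phi_U$ at $F$, which is how Lee defines them. The identity
$$\|M_\epsilon(f;g)\|=\max\Big\{\sup_\delta\sup_{y\in\Lambda_f(\delta,\epsilon)}g(y,\delta),\ \sup_\delta\inf_{y\in\Lambda_f(\delta,\epsilon)}\big(-g(y,\delta)\big)\Big\}$$
recovers the formula of Firpo, Galvao and Parker (2021, Theorem 3.2, part 2), on which Lee relies. The expressions printed in Lee's Appendix A depart from that formula in three ways, which (1) corrects.

1. The constant $1$ of the upper bound is added to the direction. This would give $\phi_U'(0)=1$, so it must be removed.
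2. Each derivative involves both $\Pi_LH$ and $\Pi_UH$, although $\phi_L$ depends only on the former and $\phi_U$ only on the latter. This makes no difference under unconfoundedness.
3. Near-maximizers are drawn from the set of exact population maximizers, which is unknown and may be empty. They must be drawn from $\mathcal Y$.

## Appendix B. Mathematical Proofs

We use the following textbook facts.

**(F1) Doob's inequality.** A martingale $(P_k)_{k\le m}$ satisfies $\mathbb E\max_kP_k^4\le(4/3)^4\,\mathbb EP_m^4$.

**(F2) The Lindeberg–Feller theorem.** Let $\zeta_{n1},\dots,\zeta_{nn}$ be independent centered random vectors. Suppose that $\sum_i\operatorname{Var}(\zeta_{ni})\to\Sigma_0$ and that $\sum_i\mathbb E[|\zeta_{ni}|^2\mathbf 1(|\zeta_{ni}|>\eta)]\to0$ for every $\eta>0$. Then $\sum_i\zeta_{ni}\Rightarrow N(0,\Sigma_0)$.

**(F3) Characterizations of weak convergence.** Suppose that the finite-dimensional distributions of $V_n\in l^\infty(T)$ converge. Suppose also that for every $\eta>0$ there is a finite partition of $T$ such that, for all large $n$, the probability that $V_n$ oscillates by more than $\eta$ on some cell is at most $\eta$. Then $V_n$ converges weakly to a tight limit (van der Vaart, 1998, Theorem 18.14). For a tight $V$, $V_n\Rightarrow V$ is equivalent to $\rho(V_n,V)\to0$ (van der Vaart and Wellner, 1996, Section 1.12).

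### B.1 Proof of Proposition 2.1

Write $Q_d(y)=\Pr(Y_d\le y\mid X=x)$. The event $\{Y_1\le y,\ Y_0>y-\delta\}$ implies $Y_1-Y_0\le\delta$, and the event $\{Y_1>y,\ Y_0\le y-\delta\}$ implies $Y_1-Y_0>\delta$. Hence, for every $y$,
$$Q_1(y)-Q_0(y-\delta)\le F_{\Delta|X}(\delta|x)\le1+Q_1(y)-Q_0(y-\delta).$$
Under Assumption 2.1, $Q_d=F_d$. Under Assumption 2.2, both $F_{1|0}$ and $F_{0|1}$ lie between $F_1$ and $F_0$, and averaging over $D$ gives $F_1\le Q_1\le F_Y\le Q_0\le F_0$. Substitute and optimize over $y$. ∎

### B.2 Proof of Theorem 4.1

For a finite family $\mathcal I$ of open intervals and a bounded function $R$ on $\mathbb R$, let
$$\omega(R)=\max_{I\in\mathcal I}\sup_{y,y'\in I}|R(y)-R(y')|.$$
This is a seminorm. The processes below are right-continuous in $y$, so their norms and oscillations are measurable.

**Lemma B.1.** *Let $(A_i,Y_i)$, $i\le n$, be independent pairs of real random variables with $\mathbb EA_i^2<\infty$. Put*
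$$R(y)=\sum_i\big\{A_i\mathbf 1(Y_i\le y)-\mathbb E[A_i\mathbf 1(Y_i\le y)]\big\},\qquad V_I=\sum_iA_i^2\mathbf 1(Y_i\in I).$$
*Then*
$$\mathbb E\,\omega(R)\le8\,\mathbb E\Big[\Big(\sum_{I\in\mathcal I}V_I^2\Big)^{1/4}\Big].$$

*Proof.* Let $R'$ be constructed from an independent copy of the pairs. Let $e_i$ be independent fair signs, independent of everything else, and put $R^\circ(y)=\sum_ie_iA_i\mathbf 1(Y_i\le y)$. The summands of $R-R'$ are independent and symmetric, so multiplying them by the $e_i$ preserves the law of the sum. Jensen's inequality and the triangle inequality give
$$\mathbb E\,\omega(R)\le\mathbb E\,\omega(R-R')\le2\,\mathbb E\,\omega(R^\circ).$$

Condition on the pairs and fix $I$. List the indices with $Y_i\in I$ in increasing order of $Y_i$, breaking ties arbitrarily. Let $0=P_0,P_1,\dots,P_m$ be the partial sums of $e_iA_i$ in that order. They form a martingale, and expanding the fourth power gives $\mathbb E_eP_m^4\le3V_I^2$. Every increment of $R^\circ$ within $I$ is a difference of two of the $P_k$. By (F1),
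$$\mathbb E_e\sup_{y,y'\in I}|R^\circ(y)-R^\circ(y')|^4\le2^4(4/3)^4\cdot3V_I^2\le4^4V_I^2.$$
Summing over $I$ and applying Jensen's inequality gives $\mathbb E_e\,\omega(R^\circ)\le4(\sum_IV_I^2)^{1/4}$. ∎

The next lemma collects the routine kernel calculations. Put $\kappa_i=K_i/(r_nf_X(x))$, so that $0\le\kappa_i\le C/r_n$. From now on, $\xi$ stands for either $\xi_i\equiv1$ or $\xi_i=B_i$. For bounded measurable $q$, write $\bar q(z)=\mathbb E[q(W)\mid X=z]$.

**Lemma B.2.** *Under the assumptions of Theorem 4.1:*

*(a) $N_j:=\sum_i\kappa_iD_i^j/(r_np_j(x))\to1$ in probability;*

*(b) $\sup_{t\in T}\big|n\mathbb E[\kappa_1\psi_t(W_1)]\big|\to0$;*

*(c) if $\bar q$ is continuous at $x$, then $\sum_i\xi_i^2\kappa_i^2q(W_i)\to c\,\bar q(x)$ in $L^1$.*

*Proof.* For $k\ge1$ and large $n$, a change of variables gives
$$n\mathbb E[\kappa_1^kq(W_1)]=\frac{r_n^{2-k}}{f_X(x)^k}\int K^k(u)\,(f_X\bar q)(x+h_nu)\,du.\tag{B.1}$$

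(a) By (B.1), the mean of $N_j$ tends to one and its variance is $O(r_n^{-2})$.

(b) For $q=\psi_{(j,y)}$ we have $\bar q(z)=p_j(z)\{F_j(y|z)-F_j(y)\}/p_j(x)$. Assumption 4.2 gives
$$(f_X\bar q)(x+v)=f_X(x)\,b_j(y)\cdot v+O(|v|^2)$$
uniformly in $y$. The linear term integrates to zero against $K$, so (B.1) with $k=1$ is $O(r_nh_n^2)$.

(c) Replace $\xi_i^2$ by $\xi_i^2\wedge m$. By (B.1) with $k=2$ and $k=4$, the resulting sum has mean tending to $\mathbb E[\xi_1^2\wedge m]\,c\,\bar q(x)$ and variance $O(r_n^{-2})$. The replacement changes the sum by at most $C\,\mathbb E(\xi_1^2-m)_+$ in $L^1$, uniformly in large $n$. Let $m\to\infty$. ∎

By Assumption 4.2, $p_j(z)F_j(y|z)\to p_j(x)F_j(y)$ as $z\to x$, uniformly in $y$. Part (c) therefore applies to $q=D^j\mathbf 1(Y\in I)$ for any interval $I$. It also applies to $q=\psi_s\psi_t$, which is a linear combination of such functions.

**Proof of the theorem.** Define
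$$S_n^\xi(t)=\sum_i\xi_i\kappa_i\psi_t(W_i),\qquad t\in T.$$
We have $\mathbb ES_n^B=0$, and $\|\mathbb ES_n^1\|\to0$ by Lemma B.2(b).

*Step 1: oscillations.* Let $R_j^\xi$ be the process in Lemma B.1 with $A_i=\xi_i\kappa_iD_i^j/p_j(x)$. Then
$$(S_n^\xi-\mathbb ES_n^\xi)(j,y)=R_j^\xi(y)-F_j(y)R_j^\xi(\infty).$$
By Lemma B.2(c), $V_I\to cF_j(I)/p_j(x)$ in $L^1$, where $F_j(I)$ is the mass of $I$ under $F_j$. Since $R_j^\xi(-\infty)=0$, Lemma B.1 with $\mathcal I=\{\mathbb R\}$ gives $\mathbb E\|R_j^\xi\|=O(1)$. Hence also $\mathbb E\|S_n^\xi\|=O(1)$.

Fix $\epsilon\in(0,1)$. Remove finitely many quantiles from $\mathbb R$ so that each remaining open interval has mass at most $\epsilon$ under every $F_j$. Let $\mathcal I$ consist of these intervals. Then $\omega(F_j)\le\epsilon$ and $\sum_IF_j(I)^2\le\epsilon$. Lemma B.1 and the $L^1$ convergence of the $V_I$ give $\limsup_n\mathbb E\,\omega(R_j^\xi)\le C\epsilon^{1/4}$.

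The intervals and the removed points, taken for each $j$, form a finite partition of $T$. Let $\pi:T\to T$ send each cell to a fixed point of that cell. For both choices of $\xi$, we obtain
$$\limsup_n\mathbb E\|S_n^\xi-S_n^\xi\circ\pi\|\le C\epsilon^{1/4},\tag{B.2}$$
where $C$ does not depend on $\epsilon$.

*Step 2: finite-dimensional distributions.* Fix a finite set $T_0\subset T$, and let $\Sigma_0$ be the restriction of $\Sigma$ to it. The vectors $v_i=\kappa_i(\psi_t(W_i))_{t\in T_0}$ satisfy $|v_i|\le C/r_n$. By Lemma B.2, $n\mathbb Ev_1\to0$ and $\sum_iv_iv_i^\top\to\Sigma_0$ in $L^1$. Thus (F2), applied to $v_i-\mathbb Ev_i$, gives $\sum_iv_i\Rightarrow N(0,\Sigma_0)$.

Given the data, the vectors $B_iv_i$ are independent and centered, with total variance $\sum_iv_iv_i^\top$. Their Lindeberg sum is at most
$$\Big(\sum_i|v_i|^2\Big)\,\mathbb E\big[B_1^2\mathbf 1(|B_1|>\eta r_n/C)\big].$$
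Every subsequence has a further subsequence along which $\sum_iv_iv_i^\top\to\Sigma_0$ almost surely. Along it, (F2) applies for almost all data. Hence $\sum_iB_iv_i\Rightarrow N(0,\Sigma_0)$ conditional on the data.

*Step 3: the processes.* Step 2, (B.2) and (F3) give $S_n^1\Rightarrow\mathbb G$. Passing to the limit in (B.2) gives $\mathbb E[2\wedge\|\mathbb G-\mathbb G\circ\pi\|]\le C\epsilon^{1/4}$. Therefore
$$\rho_B(S_n^B,\mathbb G)\le\mathbb E_B\|S_n^B-S_n^B\circ\pi\|+\rho_B(S_n^B\circ\pi,\mathbb G\circ\pi)+C\epsilon^{1/4}.$$
The mean of the first term is controlled by (B.2). The second tends to zero in probability by Step 2, because $\pi$ has finite range. Since $\epsilon$ is arbitrary, Markov's inequality shows that $\rho_B(S_n^B,\mathbb G)\to0$ in probability.

*Step 4: the estimators.* Whenever $N_j>0$,
$$Z_n(j,y)=\frac{S_n^1(j,y)}{N_j},\qquad Z_n^*(j,y)=\frac{S_n^B(j,y)-r_n^{-1}Z_n(j,y)R_j^B(\infty)}{N_j}.\tag{B.3}$$
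By Lemma B.2(a) and the $O(1)$ bounds in Step 1, both $\|Z_n-S_n^1\|$ and $\|Z_n^*-S_n^B\|$ tend to zero in probability. The first fact gives $Z_n\Rightarrow\mathbb G$. The second gives the conditional statement, because
$$\rho_B(Z_n^*,S_n^B)\le\mathbb E_B\big[2\wedge\|Z_n^*-S_n^B\|\big],$$
and the mean of the right side tends to zero. ∎

### B.3 Proof of Theorem 4.2

Let $\Pi=\Pi_L$ if $\phi=\phi_L$, and $\Pi=-\Pi_U$ if $\phi=\phi_U$. In either model, $\Pi$ is linear and $\|\Pi H\|\le2\|H\|$. In the notation of Lemma A.1 with $f=\Pi F$,
$$r_n\{\phi(\hat F)-\phi(F)\}=\lambda_n(\Pi Z_n),\qquad \phi'(\mathbb G)=\lambda(\Pi\mathbb G).$$
Since $\lambda_n\circ\Pi$ is 2-Lipschitz,
$$\rho\big(\lambda_n(\Pi Z_n),\lambda(\Pi\mathbb G)\big)\le2\rho(Z_n,\mathbb G)+\mathbb E\big[2\wedge|\lambda_n(\Pi\mathbb G)-\lambda(\Pi\mathbb G)|\big].$$
The first term tends to zero by Theorem 4.1. The second does so by Lemma A.1(i) and bounded convergence. ∎

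### B.4 Proof of Theorem 4.3

Keep $\Pi$ and $f$ as above, and define the nonrandom numbers
$$\gamma_n=\sup_{\|\tilde f-f\|\le a_n/4}\mathbb E\Big[2\wedge\big|\,\|M_{a_n}(\tilde f;\Pi\mathbb G)\|-\lambda(\Pi\mathbb G)\big|\Big].$$
Choose $f_n$ attaining this supremum to within $1/n$. Lemma A.1(ii) and bounded convergence then show that $\gamma_n\to0$.

The event $\{\|Z_n\|\le r_na_n/8\}$ has probability tending to one, and on it $\|\Pi\hat F-f\|\le a_n/4$. With the data held fixed, $\hat\phi'(H)=\|M_{a_n}(\Pi\hat F;\Pi H)\|$ is a fixed 2-Lipschitz function of $H$. On that event, therefore,
$$\rho_B\big(\hat\phi'(Z_n^*),\phi'(\mathbb G)\big)\le2\rho_B(Z_n^*,\mathbb G)+\gamma_n.$$
The right side tends to zero in probability by Theorem 4.1. ∎
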